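# The optimal first-order rate for solving random matrix games

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix games with independent Gaussian payoffs are a standard test problem for first-order saddle-point methods, which solve them much faster than worst-case bounds predict. We determine the best possible rate on this problem. For an $m\times n$ game of bounded aspect ratio and $C\log n\le T\le n^{1/12}$, the smallest saddle-point residual attainable with $T$ matrix-vector products is $\Theta(n^{-1/2}T^{-3})$, with high probability. The exponent $3$ compares with $1$ for the classical ergodic bound and $3/2$ for the optimal worst-case bound. The lower bound holds for every adaptive randomized algorithm. The upper bound is attained by a deterministic two-phase version of the averaged primal-dual algorithm, with linear overhead per iteration. Both rest on a cubic growth property of Gaussian games, which also yields a dimension-free separation between increasing and uniform iterate averaging.

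## 1 Introduction

We study the matrix game
$$\min_{x\in\Delta^n}\max_{y\in\Delta^m}\ \langle Ax,y\rangle, \tag{1}$$
where $A\in\mathbb R^{m\times n}$ and $\Delta^k$ is the probability simplex in $\mathbb R^k$. The quality of a pair of strategies is measured by its *saddle-point residual* (SPR)
$$\epsilon_{\rm sad}(x,y)=\max_j (Ax)_j-\min_i (A^\top y)_i .$$
First-order methods access $A$ through matrix-vector products. With $T$ products, Mirror Prox [18] and the primal-dual algorithm (PDA) [9] guarantee an SPR of order $1/T$. Gao, Kroer and Goldfarb [11] showed that this guarantee survives when iterate $t$ receives weight $t^q$ in the average. In their experiments, which include Gaussian matrix games, such increasing averages beat uniform ones by orders of magnitude. They left the explanation open. Their findings raise a more basic question: how fast can a typical game be solved?

Worst-case theory does not answer it. For bounded payoffs the optimal worst-case rate is $T^{-3/2}$ up to logarithms, by the algorithm of [14] and the lower bounds of [15, 21]. Restarted methods converge linearly on each fixed game [3], but the known bounds on the linear rate for random or perturbed instances deteriorate polynomially with the dimension [1, 22]. They therefore give no improvement when $T$ is much smaller than $n$. Optimal average-case methods are known for unconstrained bilinear games [10], where the analysis is spectral. To our knowledge, no matching bounds were known for (1), where the method must also find the supports of the equilibrium.

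**Summary of contributions** We show that, for Gaussian $A$ and $C\log n\le T\le n^{1/12}$, the optimal SPR is
$$\Theta\big(n^{-1/2}\,T^{-3}\big).$$
The factor $n^{-1/2}$ is the scale of the problem, since uniform strategies already have SPR of order $\sqrt{\log n/n}$. The proof has three parts.

First, a strategy at distance $\delta$ from equilibrium loses order $\delta^3$ against a reply that is itself within $O(\delta)$ of equilibrium. Second, no algorithm gets closer to equilibrium than order $1/T$. These two facts give the lower bound. Third, we give an algorithm that attains $T^{-3}$ under the growth property alone. Restarting by itself certifies only $T^{-2}$. The remaining factor comes from a feasibility phase in which one aggregated constraint is enforced exactly.

As a by-product we address the question of [11]. Against replies of bounded Euclidean norm, increasing averages of unmodified PDA have error $O(T^{-3/2})$, while uniform averages have error $\Omega(1/T)$.

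**Organization** Section 2 states the main theorem and the geometric result behind it. Section 3 analyzes PDA with increasing averaging. Section 4 gives the optimal algorithm. The geometric result is proved in Appendix A.

## 2 Random matrix games

**Problem setup and notation** Fix $\Gamma\ge1$ and assume $\Gamma^{-1}\le m/n\le\Gamma$. The entries of $A$ are independent $\mathcal N(0,1)$ variables. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\Gamma$ and may change from line to line, and $n$ exceeds such a constant. We write $a\asymp b$ for $cb\le a\le Cb$. Norms are Euclidean or spectral.

A *query* submits $(u,v)\in\mathbb R^n\times\mathbb R^m$ and receives $(Au,A^\top v)$. A *$T$-query algorithm* makes at most $T$ queries and returns a pair of strategies. It may be adaptive and randomized, and its computation is unrestricted.

**Theorem 1.** *Let $1\le T\le n^{1/12}$.*

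*(a) The output of any $T$-query algorithm satisfies $\epsilon_{\rm sad}\ge c\,n^{-1/2}T^{-3}$ with probability at least $1-1/n$.*

*(b) If $T\ge C\log n$, there is a deterministic $T$-query algorithm whose output satisfies $\epsilon_{\rm sad}\le C\,n^{-1/2}T^{-3}$ with probability at least $1-1/n$.*

From now on we rescale the game so that the relevant quantities have order one. Let $\mathbf e=\mathbf 1/\sqrt n$ in either space, and put
$$K=\frac{A}{\sqrt n},\quad X=\{x\in\mathbb R^n_+:\langle\mathbf e,x\rangle=1\},\quad Y=\{y\in\mathbb R^m_+:\langle\mathbf e,y\rangle=1\},\quad \mathcal L(x,y)=\langle Kx,y\rangle .$$
This multiplies payoffs and residuals by $\sqrt n$. Points of $X$ and $Y$ have norm between $c$ and $\sqrt n$. We write $z=(x,y)$, and denote an equilibrium by $z^*$ and the value by $\mathcal L^*$.

We say that the game has *$(\kappa,\rho_0)$-cubic growth* at $z^*$ if, for all $\rho\in[\rho_0,1]$ and $(x,y)\in X\times Y$,
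$$\begin{aligned}
\max_{y'\in Y,\ \|y'-y^*\|\le\rho}\mathcal L(x,y')-\mathcal L^*&\ \ge\ \kappa\rho^2\big(\|x-x^*\|-\rho\big),\\
\mathcal L^*-\min_{x'\in X,\ \|x'-x^*\|\le\rho}\mathcal L(x',y)&\ \ge\ \kappa\rho^2\big(\|y-y^*\|-\rho\big).
\end{aligned}\tag{2}$$
Adding the two inequalities, every $z\in X\times Y$ admits $z'\in X\times Y$ with
$$\|z'-z^*\|\le2\rho,\qquad \mathcal L(x,y')-\mathcal L(x',y)\ge\kappa\rho^2\big(\|z-z^*\|-2\rho\big). \tag{3}$$

**Theorem 2.** *Fix a $T$-query algorithm with $1\le T\le n^{1/12}$, and let $x^{\rm out}\in X$ be its output for the minimizing player. With probability at least $1-1/n$, the following hold for every equilibrium $z^*$.*

*(i) $\|K\|\le C$, $\|z^*\|\le C$ and $\mathcal L(\mathbf e,y^*)\ge\mathcal L^*+c$.*

*(ii) The game has $(c,n^{-1/11})$-cubic growth at $z^*$.*

*(iii) $\|x^{\rm out}-x^*\|\ge c/T$.*

Parts (i) and (ii) concern $A$ alone. The proof is in Appendix A.

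*Proof of Theorem 1(a).* Let $c_0\le1$ be the constant in (iii), and take $\rho=c_0/(2T)\ge n^{-1/11}$. By (2), $\max_{y\in Y}\mathcal L(x^{\rm out},y)-\mathcal L^*\ge c\rho^3$. The rescaled SPR is at least this large. ∎

The exponent has a simple origin. The equilibrium resembles the positive part of a shifted Gaussian vector. Perturbing that vector by $\delta$ moves a fraction of order $\delta$ of the actions into or out of the support. Each has weight and slack of order $\delta$, so the total effect is $\delta^3$. The same quantity limits how much of the squared distance to equilibrium one query can remove, which gives $\delta\gtrsim1/T$.

## 3 The primal-dual algorithm

We apply PDA to problems $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\langle Bx,y\rangle$ with closed convex sets $\mathcal X,\mathcal Y$ and $\|B\|\le L$. Euclidean projection is denoted by $\Pi$.

> **Algorithm 1: PDA with increasing averaging [9, 11]**
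>
> **Input:** $z^0=(x^0,y^0)$, stepsize $\tau=1/(2L)$, exponent $q\ge0$.
>
> **Iterations:** For $t=1,\dots,T$, compute
> $$x^{t}=\Pi_{\mathcal X}\big(x^{t-1}-\tau B^\top y^{t-1}\big),\qquad y^{t}=\Pi_{\mathcal Y}\big(y^{t-1}+\tau B(2x^{t}-x^{t-1})\big).$$
> **Output:** $\bar z^T=S_T^{-1}\sum_{t=1}^Tw_tz^t$, where $w_t=t^q$ and $S_T=\sum_{t=1}^Tw_t$.

Put $w_0=0$ and $M=\begin{bmatrix}I/\tau&-B^\top\\-B&I/\tau\end{bmatrix}$, so that $LI\preceq M\preceq3LI$. The next lemma is the weighted telescoping argument of [11], centered at a saddle point.

**Lemma 1.** *Let $z^\star$ be a saddle point and $D_t=\|z^t-z^\star\|_M$. Then $D_t^2\le D_{t-1}^2-\|z^t-z^{t-1}\|_M^2$ and $\|\bar z^T-z^\star\|_M\le D_0$. For every $z\in\mathcal X\times\mathcal Y$,*
$$\begin{aligned}
\langle B\bar x^T,y\rangle-\langle Bx,\bar y^T\rangle
&\le\frac{D_0+\|z-z^\star\|_M}{S_T}\Big(w_TD_T+\sum_{t=1}^T(w_t-w_{t-1})D_{t-1}\Big)\\
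&\le\frac{2(q+1)\,D_0\,(D_0+\|z-z^\star\|_M)}{T}.
\end{aligned}\tag{4}$$

*Proof.* Let $E_t=\frac12\|z-z^t\|_M^2-\frac12\|z-z^\star\|_M^2$. Adding the optimality conditions of the two projections gives
$$\langle Bx^t,y\rangle-\langle Bx,y^t\rangle\le\langle z^{t-1}-z^t,z^t-z\rangle_M=E_{t-1}-E_t-\tfrac12\|z^t-z^{t-1}\|_M^2. \tag{5}$$
At $z=z^\star$ the left side is nonnegative, which proves the first two claims. In general $|E_t|\le D_t(D_0+\|z-z^\star\|_M)$. Multiplying (5) by $w_t$ and summing by parts gives the first bound in (4). The second follows from $D_t\le D_0$ and $S_T\ge T^{q+1}/(q+1)$. ∎

For uniform weights the bracket in (4) is at least $D_0$. For increasing weights it benefits from the decay of $D_t$. Cubic growth turns this difference into a separation.

**Theorem 3.** *Run PDA on the rescaled game from the uniform strategies, with a sufficiently small constant stepsize $\tau$. If (i) and (ii) of Theorem 2 hold, then for $T\le n^{1/6}$,*
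$$\begin{aligned}
q\ge1:&\qquad \mathcal L(\bar x^T,y)-\mathcal L(x,\bar y^T)\le C\,\|z\|\,T^{-3/2}\quad\text{for all }z\in X\times Y,\\
q=0:&\qquad \mathcal L(\bar x^T,y^*)-\mathcal L(x^*,\bar y^T)\ge c\,\|z^*\|\,T^{-1}.
\end{aligned}$$
*Here the constants may also depend on $q$ and $\tau$.*

*Proof.* We have $D_t\le D_0\le C$. Suppose $D_t\ge Cn^{-1/11}$. Apply (3) to $z^t$ with $\rho$ a small constant multiple of $D_t$, and use the resulting $z'$ in (5). This gives $cD_t^3\le C\|z^t-z^{t-1}\|_MD_t$. By Lemma 1, $D_t^2+cD_t^4\le D_{t-1}^2$, and hence $D_t^{-2}\ge D_{t-1}^{-2}+c$. It follows that $D_t\le C(t+1)^{-1/2}$ for $t\le n^{1/6}$. For $q\ge1$ the bracket in (4) is then at most $CT^{q-1/2}$, which proves the first claim.

For the second, every term $\mathcal L(x^t,y^*)-\mathcal L(x^*,y^t)$ is nonnegative. Since $x^0=\mathbf e$ and $\|x^1-x^0\|\le C\tau$, the first term is at least $c-C\tau$ by (i), with constants independent of $\tau$. ∎

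Theorem 3 does not give a dimension-free bound on the SPR, because pure replies have norm $\sqrt n$. The next section removes this dependence and improves the exponent to $3$.

## 4 An extension of PDA with the optimal rate

The method has two phases. The first restarts PDA, as in [3], until it is within $O(\eta)$ of equilibrium. The second searches for a point of the level set
$$P(\ell)=\{x\in X:Kx\le\ell\,\mathbf e\}=\{x\in X:\max_{y\in Y}\mathcal L(x,y)\le\ell\}$$
with $\ell=\mathcal L^*+O(\eta^3)$. Finishing with a feasibility problem resembles the feasibility polishing heuristic of PDLP [2]. Our rate depends on two further ingredients. The combination of the constraints with weights $\hat y\approx y^*$ is enforced exactly, and the level is raised slightly after each run.

> **Algorithm 2: Two-phase PDA**
>
> **Input:** integers $J,T_0\ge1$ and an exponent $q\ge0$.
>
> **Set:** $\eta=2^{-J}$ and $k_*=\lceil\log_8(\sqrt n/\eta^2)\rceil$. Let $z_0$ be the uniform strategies.
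>
> **Phase I:** For $j=1,\dots,J$, let $z_j$ be the output of $2^jT_0$ iterations of PDA on the game, started at $z_{j-1}$. Put $(\hat x,\hat y)=z_J$ and $\xi_0=\hat x$.
>
> **Phase II:** Define $\ell_k=\mathcal L(\hat x,\hat y)+(3-2^{1-k})\eta^3$, $\rho_k=\min\{1,2^k\eta\}$, and
> $$B_k(x,s)=Kx+s-\ell_k\langle\mathbf e,x\rangle\mathbf e,\qquad Q_k=\{(x,s)\in X\times\mathbb R^m_+:\langle B_k(x,s),\hat y\rangle\le0\}.$$
> For $k=0,\dots,k_*-1$, run $T_0/\rho_k$ iterations of PDA on
> $$\min_{(x,s)\in Q_k}\max_{u\in\mathbb R^m}\langle B_k(x,s),u\rangle,$$
> started at $x=\xi_k$, $s=(\ell_k\mathbf e-K\xi_k)_+$, $u=0$. Let $\xi_{k+1}$ be the $x$-part of the output. If $Q_k$ is empty, put $\xi_{k+1}=\xi_k$.
>
> **Output:** $\xi_{k_*}$, and the strategy obtained by running Phase II with the players exchanged.

The set $Q_k$ depends on $K$ only through $K^\top\hat y$. Projecting onto it is a separable quadratic program with sign constraints and two further linear constraints, which can be solved in linear time [17]. Each iteration thus needs $O(m+n)$ work and memory besides the matrix-vector products.

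**Theorem 4.** *Let $K$ be any matrix with $\|K\|\le L$. Suppose that the game has $(\kappa,\rho_0)$-cubic growth at an equilibrium with $\|z^*\|\le L$, and that $\eta\ge\rho_0$. If $T_0$ is a sufficiently large constant, Algorithm 2 makes $O(1/\eta+\log n)$ queries and its output has rescaled SPR $O(\eta^3)$. All constants depend only on $\Gamma,L,\kappa$ and $q$.*

*Proof.* In this proof, $c$ and $C$ may depend on $\Gamma,L,\kappa,q$, but not on $T_0$. The number of queries is at most a constant times $T_0(\sum_j2^j+\sum_k\rho_k^{-1})=O(1/\eta+\log n)$.

*Phase I.* Let $D=\max\{3,\|z_0-z^*\|\}$. We show by induction that $\|z_j-z^*\|\le D2^{-j}$. Put $\rho=2^{-j}$. By (4), every $z'\in X\times Y$ with $\|z'-z^*\|\le D\rho$ satisfies
$$\mathcal L(x_j,y')-\mathcal L(x',y_j)\le C\rho^3/T_0\le\min\{\kappa,1\}\rho^3. \tag{6}$$
Together with (3), this gives $\|z_j-z^*\|\le3\rho$ and completes the induction. In particular $\|z_J-z^*\|\le3\eta$.

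Taking $z'=(x^*,\hat y)$ and $z'=(\hat x,y^*)$ in (6) gives $|\mathcal L(\hat x,\hat y)-\mathcal L^*|\le\eta^3$. Therefore
$$\mathcal L^*\le\ell_k\le\mathcal L^*+4\eta^3,\qquad \ell_{k+1}-\ell_k=2^{-k}\eta^3. \tag{7}$$

*Phase II.* We show by induction that $\operatorname{dist}(\xi_k,P(\ell_k))\le d_k:=3\eta\,8^{-k}$. This holds for $k=0$ because $x^*\in P(\ell_0)$.

Assume it for $k$, and write $\rho=\rho_k$. Choose $x^\sharp\in P(\ell_k)$ within $d_k$ of $\xi_k$, and let $s^\sharp=\ell_k\mathbf e-Kx^\sharp\ge0$. Then $B_k(x^\sharp,s^\sharp)=0$. Hence $((x^\sharp,s^\sharp),0)$ is a saddle point of the auxiliary problem, and it lies within $Cd_k$ of the starting point. Also $\|B_k\|\le C$.

Let $(\bar x,\bar s)\in Q_k$ be the primal output, so that $\bar x=\xi_{k+1}$. Apply Lemma 1 with the comparison points $((x^\sharp,s^\sharp),u)$, $\|u\|=d_k$. It gives
$$\|\bar x-x^\sharp\|\le Cd_k,\qquad \|B_k(\bar x,\bar s)\|\le C\rho d_k/T_0 .$$
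Since $\bar s\ge0$ and $\langle B_k(\bar x,\bar s),\hat y\rangle\le0$, every $y\in Y$ satisfies
$$\mathcal L(\bar x,y)-\ell_k\le\langle B_k(\bar x,\bar s),y-\hat y\rangle\le\frac{C\rho d_k}{T_0}\,\|y-\hat y\|. \tag{8}$$

Let $x'$ be the projection of $\bar x$ onto $P(\ell_{k+1})$. We may assume $x'\ne\bar x$. The optimality conditions give $\bar x-x'=K^\top\lambda+\nu$, where $\lambda\ge0$ is supported on the tight rows of $Kx'\le\ell_{k+1}\mathbf e$ and $\nu$ is in the normal cone of $X$ at $x'$. We have $\lambda\neq0$, since otherwise $\|\bar x-x'\|^2=\langle\nu,\bar x-x'\rangle\le0$. Put $y=\lambda/\langle\mathbf e,\lambda\rangle\in Y$ and $g=(\bar x-x')/\langle\mathbf e,\lambda\rangle$. Then
$$\mathcal L(x,y)\ge\ell_{k+1}+\langle g,x-x'\rangle\qquad\text{for all }x\in X. \tag{9}$$
We use (9) three times.

First, take $x=x^\sharp$. Since $x^\sharp\in P(\ell_{k+1})$, we have $\|x^\sharp-x'\|\le\|x^\sharp-\bar x\|\le Cd_k$. Since $\mathcal L(x^\sharp,y)\le\ell_k$, (7) gives
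$$\|g\|\ge\frac{2^{-k}\eta^3}{Cd_k}\ge c\rho^2.$$

Second, take any $x\in X$ within $\rho$ of $x^*$. The first inequality of (2), together with (7), gives $\|x'-x^*\|\le C\rho$. Hence $\mathcal L(x,y)\ge\mathcal L^*-C\rho\|g\|$. The second inequality of (2) now gives $\|y-y^*\|\le\rho+C\|g\|/\rho$. Using $\|\hat y-y^*\|\le3\rho$ and $\|g\|\ge c\rho^2$, we obtain
$$\|y-\hat y\|\le C\|g\|/\rho .$$

Third, take $x=\bar x$ and use (8):
$$\|g\|\,\|\bar x-x'\|\le\mathcal L(\bar x,y)-\ell_{k+1}\le Cd_k\|g\|/T_0 .$$
For large $T_0$ this gives $\|\bar x-x'\|\le d_k/8$, which completes the induction.

Finally, $\|y\|\le\sqrt n$ on $Y$, so
$$\max_{y\in Y}\mathcal L(\xi_{k_*},y)\le\ell_{k_*}+L\sqrt n\,d_{k_*}\le\mathcal L^*+(4+3L)\eta^3 .$$
The same argument applies to the other player. ∎

*Proof of Theorem 1(b).* By Theorem 2, the hypotheses of Theorem 4 hold with probability at least $1-1/n$, with $\rho_0=n^{-1/11}$. Take $\eta=2^{-J}$ between $C/T$ and $2C/T$, with $C$ large. ∎

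The aggregated constraint is what puts $\|y-\hat y\|$, rather than $\|y\|$, in (8). The rising levels let the runs of Phase II shorten geometrically, so that $\log n$ enters only additively.

## 5 Conclusion

We determined the optimal rate for Gaussian matrix games up to constant factors, and attained it with a method built from averaged PDA. The growth property behind this rate also separates increasing from uniform averaging.

Several questions remain. We expect the range $T\le n^{1/12}$ to be an artifact of the proof. We do not claim that the exponent $3/2$ in Theorem 3 is sharp. Theorem 4 applies to any game with cubic growth, but we have verified that property only for Gaussian payoffs.

## Appendix A: Proof of Theorem 2

We let the algorithm run and then continue querying, using an approximate message passing (AMP) iteration, until we have an explicit approximate equilibrium. We show that this point is far from the span of the algorithm's queries, and that the game grows cubically around it.

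Several tools come from earlier work. Gaussian conditioning is due to [6, 4], and we use a finite-sample form similar to that of [16]. Related lower bounds for estimation problems appear in [8, 19]. Applying a Gaussian comparison inequality conditionally on AMP iterates is an idea of [7]. The truncated Gaussian shape of the equilibrium was predicted by the replica method in [5]. The expansion in Lemma 2 is familiar, for $a=0$, from deep ReLU networks [13].

### A.1 Scalar estimates

For a standard Gaussian $Z$ and $j=0,1,2$, let
$$\mu_j(a)=\mathbb E\big[(Z-a)^j\,1_{\{Z>a\}}\big],\qquad \lambda_a=\sqrt{\mu_0(a)/\mu_2(a)} .$$
Integration by parts gives $\mathbb E[Z(Z-a)_+]=\mu_0(a)=\mu_2(a)+a\mu_1(a)$. We choose thresholds $a,b$ with
$$\lambda_a\lambda_b=1,\qquad n\mu_0(a)=m\mu_0(b).$$

These exist and are bounded. Given $Z>a$, the overshoot $Z-a$ has density proportional to $e^{-at-t^2/2}$ on $t>0$. So $\lambda_a$ increases continuously from $0$ to $\infty$, and the first equation defines a decreasing bijection $a\mapsto b(a)$ of $\mathbb R$. The ratio $\mu_0(a)/\mu_0(b(a))$ then decreases continuously from $\infty$ to $0$. Hence there is a unique solution, and $|a|,|b|\le C$.

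Put
$$\sigma_x=\sqrt{n\mu_2(a)},\quad\sigma_y=\sqrt{m\mu_2(b)},\quad R_x=\frac{n\mu_1(a)}{\sigma_x},\quad R_y=\frac{m\mu_1(b)}{\sigma_y}.$$
All four are of order $\sqrt n$. We have $\sigma_x\sigma_y=n\mu_0(a)=m\mu_0(b)$, and therefore $bR_y=\sigma_x-\sigma_y=-aR_x$. We may thus define
$$\nu=b/R_x=-a/R_y=O(n^{-1/2}).$$
Exchanging the players replaces $A$ by $-A^\top$ and $\nu$ by $-\nu$, and swaps $a$ with $b$.

**Lemma 2.** *Let $Z,Z'$ be jointly Gaussian standard variables with $\mathbb E(Z-Z')^2=d^2$, where $0\le d\le\sqrt2$. Define $\omega_a(d)\ge0$ by*
$$\mu_2(a)\,\omega_a(d)^2=\mathbb E\big[((Z-a)_+-(Z'-a)_+)^2\big].$$
*Then $\omega_a$ is nondecreasing, $C$-Lipschitz and at most $\sqrt2$. Moreover,*
$$\omega_a(d)\ge cd,\qquad cd^2\le\lambda_ad-\omega_a(d)\le Cd^2,\qquad \mathbb E\big[\min\{(a-Z)_+,(Z'-a)_+\}^2\big]\ge cd^3 .$$
*The same holds with $b$ in place of $a$.*

*Proof.* Write $Z=S-D$ and $Z'=S+D$. Here $S$ and $D$ are independent, with variances $1-d^2/4\ge1/2$ and $d^2/4$. We have $\min\{a-Z,Z'-a\}=D-|S-a|$. The event $\{D\ge d,\ |S-a|\le d/2\}$ has probability at least $cd$, which proves the last inequality. Similarly,
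$$p(d):=\mathbb P(Z<a<Z')=\mathbb P(|S-a|<D)\asymp d .$$

The derivative of $\mathbb E[(Z-a)_+(Z'-a)_+]$ with respect to the correlation $1-d^2/2$ equals $\mathbb P(Z>a,Z'>a)=\mu_0(a)-p(d)$. Therefore
$$\mu_2(a)\,\omega_a(d)^2=2\int_0^d s\,(\mu_0(a)-p(s))\,ds .$$
So $\omega_a$ is nondecreasing and $\lambda_a^2d^2-\omega_a(d)^2\asymp d^3$. Dividing by $\lambda_ad+\omega_a(d)\asymp d$ gives the middle estimate.

Next, $\mathbb E[(Z-Z')((Z-a)_+-(Z'-a)_+)]=\mu_0(a)d^2$, so Cauchy–Schwarz gives $\omega_a(d)\ge cd$. The integral formula gives $\omega_a\omega_a'\le Cd$, and the Lipschitz bound follows. Finally, $\omega_a^2\le2$ because both positive parts are nonnegative. ∎

We also write $\tilde\omega_a(e)=\omega_a(\sqrt2e)/\sqrt2$, which maps $[0,1]$ into itself.

### A.2 Conditioning on the queries

Let
$$N=\lceil n^{1/5}\rceil,\qquad \theta=(N\log n/n)^{1/8}=n^{-1/10+o(1)} .$$
Then $\theta^4\sqrt n=\sqrt{N\log n}$, $1/N\le\theta^2$ and $T\theta=o(1)$.

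Consider a procedure that makes $N$ queries $(u_t,v_t)$. By Gram–Schmidt, adding an arbitrary new direction when necessary, we may assume that $U_t=[u_1,\dots,u_t]$ and $V_t=[v_1,\dots,v_t]$ have orthonormal columns. Every submitted vector lies in the corresponding column span. Let $P_t=I-U_tU_t^\top$ and $P'_t=I-V_tV_t^\top$.

After query $t$, draw fresh independent vectors $\gamma_t,\gamma_t'\sim\mathcal N(0,I_t)$ and put
$$g_t=P'_tAu_t+V_t\gamma_t,\qquad h_t=-P_tA^\top v_t+U_t\gamma_t' .$$
Let $\mathcal F_t$ be generated by the algorithm's random seed, the first $t$ answers and the first $t$ draws. Query $t+1$ may be any $\mathcal F_t$-measurable choice. We omit the subscript on $U,V,P,P'$ when $t=N$.

**Lemma 3.** *The vector $(g_t,h_t)$ is standard Gaussian and independent of $\mathcal F_{t-1}$. Furthermore,*
$$A=\sum_{t=1}^N\big(g_tu_t^\top-v_th_t^\top\big)+VEU^\top+P'AP, \tag{10}$$
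*where $E$ is an $\mathcal F_N$-measurable $N\times N$ matrix with independent centered Gaussian entries of variance at most $3$. Given $\mathcal F_N$, the last term is distributed as $P'WP$, where $W$ is an independent standard Gaussian matrix.*

*Proof.* Suppose inductively that, given $\mathcal F_{t-1}$, the matrix $P'_{t-1}AP_{t-1}$ is standard Gaussian between the unexplored subspaces. Its four orthogonal blocks
$$v_t^\top Au_t,\qquad P_t'Au_t,\qquad P_tA^\top v_t,\qquad P_t'AP_t$$
are then independent standard Gaussians on their respective spaces. Query $t$ reveals exactly the first three. This continues the induction and proves the claims about $(g_t,h_t)$ and $P'AP$.

Since $P'g_t=P'Au_t$ and $Ph_t=-PA^\top v_t$, identity (10) holds with
$$E_{st}=v_s^\top Au_t-v_s^\top g_t+h_s^\top u_t .$$
This entry equals $(\gamma'_s)_t$ for $s>t$ and $-(\gamma_t)_s$ for $s<t$. For $s=t$ it equals $v_t^\top Au_t-(\gamma_t)_t+(\gamma'_t)_t$. ∎

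### A.3 Uniform concentration

Let $g_{N+1},h_{N+1}$ be further standard Gaussian vectors, independent of everything else. Put $G=[g_1,\dots,g_{N+1}]$ and $H=[h_1,\dots,h_{N+1}]$. For unit vectors $\alpha,\beta\in\mathbb R^{N+1}$, define
$$\varphi(\beta)=(H\beta-a\mathbf 1)_+,\qquad r(\beta)=(a\mathbf 1-H\beta)_+,$$
$$\Phi(\beta)=\frac{\varphi(\beta)}{\|\varphi(\beta)\|},\qquad \Psi(\alpha)=\frac{(G\alpha-b\mathbf 1)_+}{\|(G\alpha-b\mathbf 1)_+\|}.$$
If a denominator vanishes, use any fixed nonnegative unit vector. We write $\beta_{>t}$ for the coordinates of $\beta$ after the $t$-th. For vectors, $O(\cdot)$ refers to the norm.

**Lemma 4.** *There is an event $\mathcal E$ of probability at least $1-n^{-2}$ on which*
$$\|A\|,\ \|G\|,\ \|H\|\le C\sqrt n,\qquad \|E\|,\ \|V^\top g_{N+1}\|,\ \|U^\top h_{N+1}\|\le C\theta^4\sqrt n .$$
*On $\mathcal E$ the following also hold, for all unit $\beta,\beta'$ with $d=\|\beta-\beta'\|\le\sqrt2$ and all $0\le t<N$:*

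*(a) $\|\varphi(\beta)\|=\sigma_x+O(\theta^4\sqrt n)$, $\ \mathbf 1^\top\Phi(\beta)=R_x+O(\theta^4\sqrt n)$, and $\mathbf 1^\top r(\beta)\ge cn$.*

*(b) $H^\top\Phi(\beta)=\sigma_y\beta+O(\theta^4\sqrt n)$.*

*(c) $\|\Phi(\beta)-\Phi(\beta')\|=\omega_a(d)+O(\theta^4)$.*

*(d) $\|\min\{r(\beta),\varphi(\beta')\}\|\ge\sqrt n\,(cd^{3/2}-C\theta^4)$, with the minimum taken coordinatewise.*

*(e) $\|P_{t+1}\Phi(\beta)\|\ge\tilde\omega_a(\|\beta_{>t}\|)-C\theta^4$.*

*So do the corresponding statements for $G$ and $\Psi$, with the players exchanged.*

*Proof.* The first display consists of standard Gaussian norm bounds. For the rest, fix $\beta,\beta'$ and let $\zeta=C'N\log n$ with $C'$ large.

A nonnegative $C$-Lipschitz function of a standard Gaussian vector is within $O(\sqrt\zeta)$ of its root mean square, except with probability $2e^{-\zeta}$. Apply this to the following functions of $H$:
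$$\|\varphi(\beta)\|,\qquad \|\varphi(\beta)-\varphi(\beta')\|,\qquad \|\min\{r(\beta),\varphi(\beta')\}\| .$$
By Lemma 2, their root mean squares are $\sigma_x$, $\sigma_x\omega_a(d)$ and at least $c\sqrt n\,d^{3/2}$.

Next, for any fixed unit vector $\beta''$, the quantities $\mathbf 1^\top\varphi(\beta)$, $\mathbf 1^\top r(\beta)$ and $\langle H\beta'',\varphi(\beta)\rangle$ are sums of $n$ independent subexponential variables. Their means are $n\mu_1(a)$, $n\mu_1(-a)$ and $n\mu_0(a)\langle\beta,\beta''\rangle$. By Bernstein's inequality each deviates by $O(\sqrt{n\zeta})$, except with probability $2e^{-\zeta}$. Dividing by $\|\varphi(\beta)\|$ where needed gives (a)–(d) for fixed vectors, with (b) tested against $\beta''$.

For (e), condition on $\mathcal F_t$. This fixes $P_{t+1}$, while $h_{t+1},\dots,h_{N+1}$ remain independent standard Gaussians. The coordinates of $\varphi(\beta)$ are conditionally independent, with conditional variances $s_i\le1$. Hence
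$$\mathbb E\big[\|P_{t+1}\varphi(\beta)\|^2\mid\mathcal F_t\big]\ge\sum_{i=1}^n s_i-(t+1).$$
Each $s_i$ is a function of the $i$-th coordinates of $h_1,\dots,h_t$, so the $s_i$ are independent and identically distributed. Resampling the later columns of $H$ shows that their mean is $\mu_2(a)\tilde\omega_a(\|\beta_{>t}\|)^2$. The multiplicative Chernoff bound therefore gives
$$\Big(\sum_is_i\Big)^{1/2}\ge\sigma_x\tilde\omega_a(\|\beta_{>t}\|)-\sqrt{2\zeta},$$
except with probability $e^{-\zeta}$. Conditional Lipschitz concentration of $\|P_{t+1}\varphi(\beta)\|$ now gives (e) for fixed $\beta$.

Finally, take a union bound over $t$ and over $1/n$-nets of the parameter sets, which have size $e^{O(N\log n)}$. Since $\|H\|\le C\sqrt n$ and $\omega_a$ is Lipschitz, moving from a net point to a nearby point changes each quantity by less than the stated error. ∎

### A.4 An approximate equilibrium

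For unit vectors $x\in\mathbb R^n$ and $y\in\mathbb R^m$, define unit vectors in $\mathbb R^{N+1}$ by
$$\alpha(x)=(U^\top x,\|Px\|),\qquad \beta(y)=(V^\top y,\|P'y\|).$$
If $Px'=0$, then $\|\alpha(x)-\alpha(x')\|=\|x-x'\|$, and likewise for $\beta$. Nonnegative unit vectors are at distance at most $\sqrt2$ from each other.

We now specify the $N$ queries. The first $T$ are those of the given algorithm. After them we submit, one vector per query,
$$x_0=x^{\rm out}/\|x^{\rm out}\|,\qquad y_k=\Psi(\alpha(x_k)),\qquad x_{k+1}=\Phi(\beta(y_k))\qquad(k=0,1,\dots).$$
This is admissible. If $x_k$ lies in the span of $U_t$, then $G\alpha(x_k)=\sum_{s\le t}\langle u_s,x_k\rangle g_s$ is $\mathcal F_t$-measurable, and similarly for $y_k$. For all $k\le N/4$, the vectors $x_k,y_k,x_{k+1}$ are submitted within the budget.

Let $d_k=\|x_{k+1}-x_k\|$. On $\mathcal E$, two applications of Lemma 4(c), with Lemma 2 and $\lambda_a\lambda_b=1$, give
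$$d_{k+1}\le\lambda_a\omega_b(d_k)+C\theta^4\le d_k-cd_k^2+C\theta^4 .$$
As long as $d_k$ exceeds a large constant times $\theta^2$, this implies $1/d_{k+1}\ge1/d_k+c$. Since $1/N\le\theta^2$, the smallest $d_k$ with $k\le N/4$ is at most $C\theta^2$. For an index $k$ attaining this minimum, put
$$x^\circ=x_k,\quad y^\circ=y_k,\quad x^+=x_{k+1},\quad \alpha^\circ=\alpha(x^\circ),\quad\beta^\circ=\beta(y^\circ).$$
These are $\mathcal F_N$-measurable, and $x^\circ,x^+,y^\circ$ lie in the spans of the queries. On $\mathcal E$,
$$y^\circ=\Psi(\alpha^\circ),\quad x^+=\Phi(\beta^\circ),\quad \|x^+-x^\circ\|\le C\theta^2,\quad \|\Psi(\alpha(x^+))-y^\circ\|\le C\theta^2. \tag{11}$$
By Lemma 4(a), the inner products of $x^\circ,x^+,y^\circ$ with $\mathbf e$ are all of order one.

### A.5 Distance from the algorithm's queries

Let $e_t=\|P_tx^\circ\|=\|\alpha^\circ_{>t}\|$ and $e_t'=\|P_t'y^\circ\|=\|\beta^\circ_{>t}\|$. Thus $e_0=1$. On $\mathcal E$, Lemma 4(e) and (11) give
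$$e'_{t+1}\ge\tilde\omega_b(e_t)-C\theta^4,\qquad e_{t+2}\ge\tilde\omega_a(e'_{t+1})-C\theta^2 .$$
Hence $e_{t+2}\ge\chi(e_t)-C\theta^2$, where $\chi=\tilde\omega_a\circ\tilde\omega_b$. By Lemma 2, $\chi$ is nondecreasing and $\chi(e)\ge e-C_1e^2$ for a constant $C_1\ge1$.

Put $c_1=1/(4C_1)$. We claim that $e_{2j}\ge c_1/(j+1)$ for $j\le T$. This holds for $j=0$. If it holds for some $j<T$, then, since $T\theta=o(1)$,
$$e_{2j+2}\ge\frac{c_1}{j+1}-\frac{c_1}{4(j+1)^2}-C\theta^2\ge\frac{c_1}{j+1}-\frac{c_1}{2(j+1)^2}\ge\frac{c_1}{j+2}.$$
Since $e_{T+1}\ge e_{2T}$, we conclude that on $\mathcal E$,
$$\|P_{T+1}x^\circ\|\ge c/T,\qquad\text{whereas}\qquad P_{T+1}x^{\rm out}=0. \tag{12}$$

### A.6 Growth around the approximate equilibrium

Define the bilinear form
$$\Lambda(x,y)=n^{-1/2}\big(\langle Ax,y\rangle-\nu(\mathbf 1^\top x)(\mathbf 1^\top y)\big).$$
On $X\times Y$ it equals $\mathcal L-\mathcal L^\circ$, where $\mathcal L^\circ=\nu\sqrt n$. Write $\pi(w)=w/\langle\mathbf e,w\rangle$. This map is $C$-Lipschitz on $\{w:\|w\|\le2,\ \langle\mathbf e,w\rangle\ge c\}$.

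We use Gordon's min-max inequality [12] in the following form; see also [20]. Let $p_i\in\mathbb R^n$, $p'_j\in\mathbb R^m$ and $F_{ij}\in\mathbb R$ depend continuously on indices in compact metric spaces. For independent standard Gaussian $W,g,h$,
$$\mathbb P\Big(\min_i\max_j\big[\langle Wp_i,p_j'\rangle+F_{ij}\big]<0\Big)\le2\,\mathbb P\Big(\min_i\max_j\big[\|p_i\|\langle g,p_j'\rangle-\|p_j'\|\langle h,p_i\rangle+F_{ij}\big]\le0\Big). \tag{13}$$

**Lemma 5.** *With probability at least $1-Cn^{-2}\log n$, the event $\mathcal E$ holds together with the following property. For every unit vector $x\ge0$, with $\delta=\|x-x^\circ\|$, there is $y'\in Y$ such that*
$$\|y'-\pi(y^\circ)\|\le C(\delta+\theta),\qquad \Lambda(x,y')\ge c\delta^3-C\theta^3 .$$
*The same holds with the players exchanged and $\Lambda$ replaced by $-\Lambda$.*

*Proof.* We combine two replies to $x$. Work on $\mathcal E$ until the last step.

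*The first reply is $y^\circ$.* By (10), (11) and Lemma 4(b) for $\Psi$,
$$A^\top y^\circ=\sigma_xx^\circ-H\beta^\circ+O(\theta^4\sqrt n).$$
Lemma 4(a) gives $\sigma_xx^+=\varphi(\beta^\circ)+O(\theta^4\sqrt n)$ and $\nu\mathbf 1^\top y^\circ=-a+O(\theta^4)$. Writing $r^\circ=r(\beta^\circ)$, we obtain
$$A^\top y^\circ-\nu(\mathbf 1^\top y^\circ)\mathbf 1=r^\circ+\sigma_x(x^\circ-x^+)+O(\theta^4\sqrt n).$$
As $x^\circ$ and $x^+$ are unit vectors, $\langle x^\circ-x^+,x^\circ\rangle\ge0$. So $\langle x^\circ-x^+,x\rangle\ge-C\theta^2\delta$, and
$$\Lambda(x,y^\circ)\ge n^{-1/2}\langle r^\circ,x\rangle-C\theta^2\delta-C\theta^4. \tag{14}$$

*The second reply is chosen in the comparison process.* Expand $\Lambda(x,y)$ using (10), and replace the term $\langle APx,P'y\rangle$ by
$$\|Px\|\langle g_{N+1},P'y\rangle-\|P'y\|\langle h_{N+1},Px\rangle .$$
Call the result $\tilde\Lambda(x,y)$. For unit $x$ and $y$, the norm bounds in Lemma 4 give
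$$\sqrt n\,\tilde\Lambda(x,y)=\langle G\alpha(x),y\rangle-\langle H\beta(y),x\rangle-\nu(\mathbf 1^\top x)(\mathbf 1^\top y)+O(\theta^4\sqrt n).$$
Take $y=\Psi(\alpha(x))$. By Lemma 4(c) and Lemma 2,
$$c\delta-C\theta^4\le\|y-y^\circ\|=\|\beta(y)-\beta^\circ\|\le C\delta+C\theta^4. \tag{15}$$
Lemma 4(a) and (b) give $\langle G\alpha(x),y\rangle=\sigma_x+O(\theta^4\sqrt n)$ and $\nu\mathbf 1^\top y=-a+O(\theta^4)$. Put $\varphi=\varphi(\beta(y))$. Since $x\ge0$ and $\|\varphi\|=\sigma_x+O(\theta^4\sqrt n)$,
$$\sqrt n\,\tilde\Lambda(x,y)\ge\sigma_x-\langle\varphi,x\rangle-C\theta^4\sqrt n\ge\frac{\|\varphi-\sigma_xx\|^2}{2\sigma_x}-C\theta^4\sqrt n. \tag{16}$$

*No strategy does well against both replies.* For nonnegative numbers $f,r,t$ and $s=\min\{f,r\}$,
$$\tfrac12(f-t)^2+rt\ge s(f-t)-\tfrac12s^2+st\ge\tfrac12s^2 .$$
Add (14) and (16), and apply this inequality in each coordinate with $t=\sigma_xx_i$. This gives
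$$\tilde\Lambda(x,y)+\Lambda(x,y^\circ)\ge\frac{\|\min\{r^\circ,\varphi\}\|^2}{2\sigma_x\sqrt n}-C\theta^2\delta-C\theta^4>c_2\delta^3-C_2\theta^3 \tag{17}$$
for suitable constants $c_2,C_2$. The last inequality uses Lemma 4(d), (15) and Young's inequality.

*Comparison.* Fix a power of two $\rho\in[\theta,2]$. Let $x$ range over the nonnegative unit vectors within $\rho$ of $x^\circ$, and $y$ over those within $C\rho$ of $y^\circ$. By (15) and (17), on $\mathcal E$,
$$\min_x\max_y\big[\tilde\Lambda(x,y)+\Lambda(x,y^\circ)-c_2\|x-x^\circ\|^3+C_2\theta^3\big]>0 .$$
The index sets are $\mathcal F_N$-measurable. So is $\Lambda(\cdot,y^\circ)$, because $P'y^\circ=0$. Apply (13) conditionally on $\mathcal F_N$, with $p_x=Px$ and $p_y'=P'y$, and then take expectations. With $\Lambda$ in place of $\tilde\Lambda$, the same min-max is therefore nonnegative except with probability $2n^{-2}$.

Take a union bound over the $O(\log n)$ values of $\rho$. Every unit $x\ge0$ then has a unit $y\ge0$ with
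$$\|y-y^\circ\|\le C(\delta+\theta),\qquad \Lambda(x,y+y^\circ)\ge c_2\delta^3-C_2\theta^3 .$$
Since $\langle\mathbf e,y+y^\circ\rangle\asymp1$, the point $y'=\pi(y+y^\circ)$ has the required properties.

For the other player, repeat the argument with $(y^\circ,x^+,\Psi(\alpha(x^+)))$ in place of $(x^\circ,y^\circ,x^+)$. This is permitted by (11), and $\|\pi(x^+)-\pi(x^\circ)\|\le C\theta^2$. ∎

### A.7 Completing the proof

Work on the event of Lemma 5, which has probability at least $1-1/n$. Let $z^*$ be any equilibrium. Let $\delta_x$ and $\delta_y$ be the distances from $x^*/\|x^*\|$ to $x^\circ$ and from $y^*/\|y^*\|$ to $y^\circ$. Lemma 5 gives
$$\frac{\mathcal L^*-\mathcal L^\circ}{\|x^*\|}\ge c\delta_x^3-C\theta^3,\qquad \frac{\mathcal L^\circ-\mathcal L^*}{\|y^*\|}\ge c\delta_y^3-C\theta^3 .$$
Suppose $\mathcal L^*\le\mathcal L^\circ$; the other case is symmetric. The first inequality gives $\delta_x\le C\theta$. So $x^*$ is within $C\theta$ of $\pi(x^\circ)$, and $\|x^*\|\le C$. The same inequality then gives $\mathcal L^\circ-\mathcal L^*\le C\theta^3$. Since $\|y^*\|\ge c$, the second gives $\delta_y\le C\theta$. Thus
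$$\|x^*-\pi(x^\circ)\|+\|y^*-\pi(y^\circ)\|\le C\theta,\qquad |\mathcal L^*-\mathcal L^\circ|\le C\theta^3. \tag{18}$$

*Part (i).* The norm bounds follow from Lemma 4 and (18). Taking $x=\mathbf e$ in (14) and using Lemma 4(a) gives $\Lambda(\mathbf e,y^\circ)\ge c$. By (18), $\mathcal L(\mathbf e,y^*)-\mathcal L^*\ge c$.

*Part (ii).* Let $\rho\in[n^{-1/11},1]$ and $\rho'=\rho/C_0$, where $C_0\ge1$ is a constant chosen below. Note that $\theta=o(\rho')$.

First suppose that $x\in X$ has $\|x-x^*\|=\rho'$. Then $\|x\|\asymp1$. On such points the map $x\mapsto x/\|x\|$ and its inverse $\pi$ are both $C$-Lipschitz. By (18), the distance from $x/\|x\|$ to $x^\circ$ is therefore of order $\rho'$. Lemma 5 and (18) give $y'\in Y$ with
$$\|y'-y^*\|\le C\rho',\qquad \mathcal L(x,y')-\mathcal L^*\ge c\rho'^3 .$$
Choose $C_0$ so that $C\rho'\le\rho$.

If $d=\|x-x^*\|>\rho'$, apply this to the point $x^*+(\rho'/d)(x-x^*)$. Since $\mathcal L(x^*,y')\le\mathcal L^*$, linearity gives $\mathcal L(x,y')-\mathcal L^*\ge c\rho'^2d$. If $d<\rho'$, the right side of (2) is negative and $y'=y^*$ suffices. This proves the first inequality of (2). The second is symmetric.

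*Part (iii).* By (12) and (18),
$$\|x^{\rm out}-x^*\|\ge\|P_{T+1}x^*\|\ge\|P_{T+1}\pi(x^\circ)\|-C\theta\ge c/T-C\theta .$$
Since $T\theta=o(1)$, this proves (iii). ∎
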